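# A Short Proof of the Dimension and Facet Theorems for the Precedence Constrained Generalized Traveling Salesman Polytope with a Singleton Free Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Precedence Constrained Generalized Traveling Salesman Problem (PCGTSP) asks for a cheapest tour that picks one node from each of $m$ clusters and respects a partial order on them. For instances with a singleton free cluster, Khachai, Battaïa, Khachay and Sadykov gave the dimension of the associated polytope and sufficient conditions for the $\pi$- and $\sigma$-inequalities to induce facets. Their proof is an induction that starts from theorems of Balas, Fischetti and Pulleyblank. In this paper, we give a direct, self-contained proof in the same setting, by comparing tours that differ only in the position of the free node. We obtain the dimension formula for $m\geqslant4$. We obtain the facet property for cluster sets that avoid the depot and the distinguished free cluster, are closed under predecessors and successors, and have at least three maximal (for $\sigma$, minimal) clusters, except in one degenerate configuration without precedence constraints. The earlier condition required three free clusters. We also settle the cases left out: the formula fails for $m\leqslant3$ unless there are three singleton clusters, and the degenerate configuration gives no facet.

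## 1 Introduction

In the Generalized Traveling Salesman Problem (GTSP), the nodes of a network are grouped into clusters, and a tour passes through one node of each. The PCGTSP also prescribes that certain clusters come before others. When all clusters are singletons, it becomes the Precedence Constrained Asymmetric Traveling Salesman Problem (PCATSP).

Three lines of polyhedral work are relevant here.

The first concerns the PCATSP. Balas et al. (1995) introduced the predecessor ($\pi$) and successor ($\sigma$) inequalities, found the dimension of the polytope, and gave conditions under which these inequalities induce facets. The use of a free node, that is, one involved in no precedence constraint, goes back to their work.

The second concerns clusters. Fischetti et al. (1995) developed an induction for the symmetric GTSP that passes from ordinary tours to clustered ones a node at a time. Sundar and Rathinam (2015) use a related lifting for several depots. The closest work to ours is Khachai et al. (2022), which combines the first two lines for PCGTSP instances with a singleton free cluster. Its Theorem 1 gives the dimension, and its Theorems 5 and 6 give the facets. The base cases are imported from Balas et al. (1995). The inductive steps compute the ranks of auxiliary bipartite graphs in five cases, which are subdivided further for the facets. We know of no other approach to these theorems. Our comments on their statements refer to the preprint of November 2022.

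The third is the projective approach of Queyranne and Wang (1993). They delete a node to identify the symmetric traveling salesman polytope with a Hamiltonian path polytope, which has codimension one. We borrow this projection, along with the familiar device of comparing the paths obtained by removing one arc from a cycle. We combine them with the standard indirect method, which finds the dimension of a face by listing the equations it satisfies (see e.g. Nemhauser and Wolsey (1988)). We claim no novelty for these tools or for the case of singleton clusters.

For instances with a singleton free cluster, our contribution is as follows:

(i) we derive the dimension formula for $m\geqslant4$ from a single identity, equation (3) below, with no induction, no rank computation and no imported polyhedral result;

(ii) we derive the facet theorems from the same identity, apart from the exception in (iii), and replace the requirement of three free clusters by the weaker one of three maximal or minimal clusters;

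(iii) we show that the original statements need two small corrections. The dimension formula fails for $m\leqslant3$, except for three singleton clusters. The facet property fails when the order is empty, the depot has several nodes, and the set defining the inequality contains every cluster but the depot and the distinguished free one.

Thus Theorems 1, 5 and 6 of Khachai et al. (2022) are proved here in every case in which they are true.

Section 2 fixes the notation and the coordinates, and Section 3 recalls the inequalities. The theorems are stated and proved in Section 4, and Section 5 sums up.

## 2 Problem statement

Let a set $V$ of $n$ nodes be partitioned into non-empty *clusters* $\mathcal C=\{C_1,\dots,C_m\}$, and let $C(v)$ be the cluster of a node $v$. The cluster $C_1$ is the *depot*. The other clusters carry a strict partial order $\prec$. A *tour* is a directed cycle that starts in the depot, contains exactly one node of each cluster, and visits $C$ before $C'$ whenever $C\prec C'$. Arc costs play no role below.

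### 2.1 Preliminaries

For a set $\mathcal S$ of non-depot clusters, let $\pi(\mathcal S)$ and $\sigma(\mathcal S)$ consist of all predecessors and all successors of its members, respectively, and put $\bar{\mathcal S}=\mathcal C\setminus\mathcal S$. A non-depot cluster is *free* if it has neither predecessors nor successors. As in the polyhedral part of Khachai et al. (2022), **we assume throughout that there is a singleton free cluster** $C_{Balas}=\{b\}$.

The arc set $E$ is obtained by the usual preprocessing. It consists of all pairs $(i,j)$ with $C(i)\neq C(j)$, except those for which

- (a) $i\in C_1$ and $C(j)$ has a predecessor, or
- (b) $j\in C_1$ and $C(i)$ has a successor, or
- (c) $C(j)\prec C(i)$, or
- (d) $C(i)\prec C\prec C(j)$ for some cluster $C$.

No tour uses an excluded pair. We encode a tour by the incidence vectors $x\in\mathbb R^E$ of its arcs and $z\in\mathbb R^V$ of its nodes. The *PCGTS polytope* $P^=$ is the convex hull of these vectors $[x,z]$.

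For a vector $w$ and an index set $A$, write $w(A)=\sum_{a\in A}w_a$. If $\delta^+(v)$ and $\delta^-(v)$ denote the arcs leaving and entering $v$, then every point of $P^=$ satisfies

$$z(C)=1\quad(C\in\mathcal C),\qquad x(\delta^+(v))=x(\delta^-(v))=z_v\quad(v\in V).\tag{1}$$

### 2.2 Reduced coordinates

Let $E_0$ be the set of arcs not incident with $b$. Since $b$ is joined to every other node in both directions, $|E_0|=|E|-2(n-1)$. Choose a representative in each cluster, and let $V_0$ be the set of the other $n-m$ nodes.

By (1), the coordinates in $E_0\cup V_0$ determine first all of $z$, and then all $x_{vb}$ and $x_{bv}$. Hence projection onto these coordinates preserves the dimension of every face of $P^=$. Their number is

$$N=|E_0|+|V_0|=|E|-n-m+2.$$

For a non-empty face $\mathcal H$, possibly $P^=$ itself, let $L(\mathcal H)$ be the linear space of all *weights* $(\alpha,\beta)\in\mathbb R^{E_0}\times\mathbb R^{V_0}$ for which $\alpha^Tx+\beta^Tz$ is constant on $\mathcal H$. Here the arcs at $b$ and the representatives are given weight zero. Then

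$$\dim\mathcal H=N-\dim L(\mathcal H).\tag{2}$$

## 3 Valid inequalities

For cluster sets $\mathcal A$ and $\mathcal B$, let $x(\mathcal A,\mathcal B)$ be the sum of $x_{ij}$ over the arcs with $C(i)\in\mathcal A$ and $C(j)\in\mathcal B$. Call a non-empty set $\mathcal S\subseteq\mathcal C\setminus\{C_1,C_{Balas}\}$ *closed* if $\pi(\mathcal S)\cup\sigma(\mathcal S)\subseteq\mathcal S$. For closed sets, the inequalities of Balas et al. (1995) take the following form.

**Proposition 1.** *For a closed set $\mathcal S$, the inequalities*

$$x(\mathcal S\setminus\pi(\mathcal S),\bar{\mathcal S})\geqslant1\quad(\pi\text{-inequality}),\qquad x(\bar{\mathcal S},\mathcal S\setminus\sigma(\mathcal S))\geqslant1\quad(\sigma\text{-inequality})$$

*are valid for $P^=$.*

*Proof.* The last cluster of $\mathcal S$ on a tour lies outside $\pi(\mathcal S)$ and is followed by a cluster of $\bar{\mathcal S}$. The first one lies outside $\sigma(\mathcal S)$ and is entered from $\bar{\mathcal S}$. □

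## 4 Facets of the PCGTS polytope

We compute $L(\mathcal H)$ first for the whole polytope, and then for the face induced by a $\pi$-inequality.

### 4.1 Dimension of the PCGTS polytope

**Theorem 1.** *For an instance with a singleton free cluster and $m\geqslant4$,*

$$\dim P^==|E|-n-m+1.$$

A *transversal* is a set $U$ consisting of one node from each cluster. When $U$ is fixed, we write $d$ for its depot node and transfer $\prec$ and $\pi$ from the clusters to the nodes of $U$. To *list* a subset of $U$ means to write its nodes in an order compatible with $\prec$, with $d$ first if it is present. A set that appears inside a sequence stands for such a list.

A *short tour* on $U$ is a list of $U\setminus\{b\}$, closed into a cycle. It has $m-1$ arcs, all in $E_0$. Since $b$ is free, inserting it into any arc $e$ of a short tour $T$ gives a tour, and for this tour

$$\alpha^Tx+\beta^Tz=\alpha(T)-\alpha_e+\beta(U).\tag{3}$$

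We need two simple lemmas. The first supplies short tours, and the second lets us work with one transversal at a time.

**Lemma 1.** *Every arc $(i,j)\in E_0$ within a transversal $U$ lies on a short tour on $U$.*

*Proof.* If $j=d$, then $i$ has no successor by (b) and can be listed last. Otherwise put

$$Q_{ij}=\begin{cases}(d,\ j),& i=d,\\ \big(d,\ (\pi(i)\cup\pi(j))\setminus\{i\},\ i,\ j\big),& i\neq d.\end{cases}\tag{4}$$

In the first case, $j$ has no predecessor by (a). In the second, $j\not\prec i$ by (c), and no predecessor of $j$ is a successor of $i$ by (d). So each node of $Q_{ij}$ appears after all its predecessors. Appending a list of the remaining nodes of $U\setminus\{b\}$ gives a short tour. □

**Lemma 2.** *Let $\mathcal H$ be a face that contains a tour on every transversal. Let $E_0$ be partitioned into $r$ non-empty classes, the class of an arc $(i,j)$ depending only on $C(i)$ and $C(j)$. Suppose that, for every class $F$,*

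*(i) $x(F)$ is constant on $\mathcal H$;*

*(ii) for each cluster $C$ with $|C|>1$, some arc of $F$ has no end in $C$;*

*(iii) for each $(\alpha,\beta)\in L(\mathcal H)$ and each transversal $U$, the arcs of $F$ within $U$ have equal weights.*

*Then $\dim\mathcal H=N-r$.*

*Proof.* Take $(\alpha,\beta)\in L(\mathcal H)$. By (ii), two transversals that differ in a single cluster share an arc of each class. Hence the common weight in (iii) does not depend on $U$, and $\alpha$ is constant on each class.

By (i), $\alpha^Tx$ is now constant on $\mathcal H$, so $\beta(U)$ is the same for all $U$. Exchanging a node $v$ with the representative of its cluster gives $\beta_v=0$. Thus the incidence vectors of the classes, which belong to $L(\mathcal H)$ by (i), form a basis of this space. Apply (2). □

*Proof of Theorem 1.* Apply Lemma 2 to $\mathcal H=P^=$ with the single class $E_0$. Condition (i) holds because $x(E_0)=m-2$. Condition (ii) holds because a short tour has at least three arcs, of which at most two meet a given cluster.

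For (iii), let $\alpha^Tx+\beta^Tz=\gamma$ on $P^=$, and let $T$ be a short tour on $U$. By (3), $\alpha(T)-\alpha_e=\gamma-\beta(U)$ for every $e\in T$. So all $m-1$ arcs of $T$ have the same weight, and

$$(m-2)\,\alpha_e=\gamma-\beta(U).$$

By Lemma 1, this holds for every arc $e\in E_0$ within $U$. Therefore $\dim P^==N-1$. □

**Remark 1.** The remaining values of $m$ are settled by inspection. Let $p=|C_1|$. For $m=2$, the polytope is a simplex of dimension $p-1$, whereas the formula gives $p-2$. For $m=3$, let the cluster other than $C_1$ and $C_{Balas}$ have $q$ nodes. Each of the $2pq$ tours uses an arc of $E_0$ that no other tour uses, so $\dim P^==2pq-1$. The formula gives $2pq+p+q-3$, which is correct only for $p=q=1$.

### 4.2 Facet-inducing inequalities

Call a closed set $\mathcal S$ *degenerate* if the order $\prec$ is empty, $\bar{\mathcal S}=\{C_1,C_{Balas}\}$, and $|C_1|>1$.

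**Theorem 2.** *For an instance with a singleton free cluster, let $\mathcal S$ be a closed set with $|\mathcal S\setminus\pi(\mathcal S)|\geqslant3$. Its $\pi$-inequality induces a facet of $P^=$ if and only if $\mathcal S$ is not degenerate.*

**Theorem 3.** *For an instance with a singleton free cluster, let $\mathcal S$ be a closed set with $|\mathcal S\setminus\sigma(\mathcal S)|\geqslant3$. Its $\sigma$-inequality induces a facet of $P^=$ if and only if $\mathcal S$ is not degenerate.*

A free cluster belongs to neither $\pi(\mathcal S)$ nor $\sigma(\mathcal S)$. Both theorems therefore apply when $\mathcal S$ contains three free clusters, as Khachai et al. (2022) assume. If their inclusion $\mathcal S\subset\mathcal C\setminus\{C_1,C_{Balas}\}$ is read as strict, degenerate sets do not arise and their facet statements need no correction.

Put $\mathcal M=\mathcal S\setminus\pi(\mathcal S)$ and $k=|\mathcal M|\geqslant3$, so that $m\geqslant k+2$. Since $\mathcal S$ is closed, no cluster in it is comparable with a cluster outside it. In particular, the clusters of $\mathcal M$ have no successors at all.

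Let $\mathcal H^\pi$ be the face induced by the $\pi$-inequality, and let $F\subseteq E_0$ be the set of arcs from $\mathcal M$ to $\mathcal S$. Every tour and every short tour satisfies

$$x(\mathcal M,\bar{\mathcal S})+x(F)=k.$$

Call it *tight* if it has exactly one arc from $\mathcal M$ to $\bar{\mathcal S}$, or equivalently $k-1$ arcs in $F$. This is the case whenever all clusters of $\mathcal M$ are visited within one run of consecutive clusters of $\mathcal S$.

**Lemma 3.** *Let $(\alpha,\beta)\in L(\mathcal H^\pi)$. Within any transversal $U$, the weight $\alpha$ is constant on $E_0\setminus F$ and constant on $F$.*

*Proof.* Let $\alpha^Tx+\beta^Tz=\gamma$ on $\mathcal H^\pi$. Let $S$ and $M$ be the sets of nodes of $U$ in the clusters of $\mathcal S$ and $\mathcal M$, and put $R=U\setminus(S\cup\{b\})$. Note that $d\in R$. All arcs and tours below are within $U$.

Let $T$ be a tight short tour. Inserting $b$ into any of the $m-k$ arcs of $T\setminus F$ leaves the arcs in $F$ unchanged, and so gives a tight tour. By (3), these $m-k$ arcs have a common weight $\mu(T)$, and

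$$(m-k-1)\,\mu(T)+\alpha(T\cap F)=\gamma-\beta(U).\tag{5}$$

Since $m-k-1\geqslant1$, two tight short tours have the same value of $\mu$ if they have the same arcs in $F$. They also do if they share an arc outside $F$.

**Step 1: $\mu(T)$ does not depend on $T$.** Fix a list of $R$, and a list of $S$ ending in a given node $t\in M$. Insert the second list into the first just before a node $l\in R$, where $l=d$ means at the end. The resulting short tour is tight and contains $(t,l)$. Its arcs in $F$ do not depend on $l$, so $\alpha_{tl}=\alpha_{td}$.

For distinct $t,t'\in M$, consider the tight short tours

$$(R,\ S\setminus\{t,t'\},\ t,\ t')\qquad\text{and}\qquad(R,\ S\setminus\{t,t'\},\ t',\ t)$$

that differ only in their last two nodes. As $|S|\geqslant3$, they share the arc entering $S$, so $\alpha_{td}=\alpha_{t'd}$. Thus all arcs from $M$ to $R$ have one weight $\mu$. Every tight short tour $T$ contains such an arc, and hence $\mu(T)=\mu$.

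**Step 2: every arc $(i,j)\in E_0\setminus F$ has weight $\mu$.** By Step 1, we may assume $i\notin M$, and it suffices to find a tight short tour through $(i,j)$.

If $j=d$, then $i$ has no successor, so $i\in R$. Take $(d,\ S,\ R\setminus\{d,i\},\ i)$. Otherwise, continue the sequence $Q_{ij}$ from (4) with the remaining nodes of $S$, and then with the remaining nodes of $R$. No node before $j$ belongs to $M$, so all of $M$ is visited within one run of nodes of $S$.

**Step 3: all arcs of $F$ have the same weight.** By (5) and Step 1, $\alpha(T\cap F)$ has one value $\lambda$ for all tight short tours $T$.

Any arc within $M$ lies on a directed Hamiltonian cycle $Z$ of $M$, because the nodes of $M$ are pairwise incomparable. For $e\in Z$, list $U\setminus(M\cup\{b\})$ and then follow the path $Z-e$. This is a tight short tour, so $\alpha(Z)-\alpha_e=\lambda$ for all $e\in Z$. Hence every arc within $M$ has weight $\nu=\lambda/(k-1)$.

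Any other arc of $F$ is $(t,j)$ with $t\in M$ and $j\in S\setminus M$. Continue $Q_{tj}$ with the remaining nodes outside $M\cup\{b\}$, and then with $M\setminus\{t\}$. The arcs of this short tour in $F$ are $(t,j)$ and $k-2$ arcs within $M$. It is therefore tight, and $\alpha_{tj}=\lambda-(k-2)\nu=\nu$. □

*Proof of Theorem 2.* Suppose that $\mathcal S$ is not degenerate. We apply Lemma 2 to $\mathcal H^\pi$ with the classes $F$ and $E_0\setminus F$. Every transversal carries the tight tour $(R,S,b)$. Condition (i) holds because $x(F)=k-1$ and $x(E_0)=m-2$ on $\mathcal H^\pi$. Condition (iii) is Lemma 3.

For (ii), let $|C|>1$. At least two clusters of $\mathcal M$ differ from $C$, and an arc between them lies in $F$. If $C\neq C_1$, an arc from one of them to the depot lies in $E_0\setminus F$ and avoids $C$. If $C=C_1$, then $m>k+2$: otherwise $\mathcal M=\mathcal C\setminus\{C_1,C_{Balas}\}$, the order is empty, and $\mathcal S$ is degenerate. So a short tour that visits $\mathcal M$ last enters it from a non-depot node, by an arc of $E_0\setminus F$ that avoids $C$.

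Lemma 2 and Theorem 1 now give $\dim\mathcal H^\pi=N-2=\dim P^=-1$.

Conversely, let $\mathcal S$ be degenerate. A tour is then tight exactly when $b$ is adjacent to its depot node. Fix $v\in C_1$. The valid inequality $x_{vb}+x_{bv}\leqslant z_v$ induces a face $\mathcal H'\supseteq\mathcal H^\pi$. A non-tight tour through $v$ lies outside $\mathcal H'$, while a non-tight tour through another depot node lies in $\mathcal H'$. Both exist because the order is empty and $m\geqslant5$. Hence $\mathcal H^\pi\subsetneq\mathcal H'\subsetneq P^=$, and $\mathcal H^\pi$ is not a facet. □

*Proof of Theorem 3.* Reverse all arcs and the order $\prec$. This interchanges rules (a) and (b), preserves (c) and (d), and maps tours bijectively to tours. It thus identifies the two polytopes by a renaming of coordinates. Closed sets and degenerate sets are preserved, and the $\sigma$-inequality becomes the $\pi$-inequality. Apply Theorem 2. □

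## 5 Conclusion

For PCGTSP instances with a singleton free cluster, we derived the dimension formula (for $m\geqslant4$) and the facet theorems (for non-degenerate closed sets) by moving the free node along a fixed short tour. This forces the weights of a valid equation to be constant on one class of arcs for the polytope, and on two classes for the face. Cluster sizes matter only through the exchange of a single node in Lemma 2. The argument needs no earlier result on the PCATSP, and it shows that three maximal or minimal clusters suffice where three free clusters were assumed before.
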